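# A RANDOMIZED CUTTING PLANE METHOD ACCELERATED BY PARALLEL MEMBERSHIP TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized cutting plane method of Dabbene, Shcherbakov, and Polyak minimizes a linear function over a convex body in $\mathbb R^n$ by drawing $N$ uniform points from the current level set and cutting at the best one. In the worst case it takes order $(n/\ln N)\ln(1/\epsilon)$ steps to reach expected relative error $\epsilon$. We replace $n/\ln N$ by its square root, for $C\ln n\le N\le 2^{n/16-2}$ with $C$ a universal constant. The new method keeps the assumption that level sets can be sampled uniformly, and it uses $2N$ samples and one batch of $N$ membership tests per step. Its rate is optimal up to a constant among methods with this budget that never sample below the best cost found, even if line searches replace the tests. The proof rests on a new dimension-free bound for the probability that a uniform point of a convex body falls in a shifted dilate of the body. The upper bound uses two results from 2026 preprints: the dimension-free Poincaré inequality for log-concave measures and a Gaussian comparison for sample means.

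**Key words.** convex optimization, randomized algorithms, cutting planes, log-concave measures, oracle complexity

**AMS subject classifications.** 90C25, 68W20, 52A40

## 1. Introduction.

Uniform random points carry information about a convex set, and it is natural to ask how fast this information allows one to optimize. We study the problem

$$\min c^\top x\quad\text{subject to}\quad x\in\mathcal X, \tag{1.1}$$

where $\mathcal X\subset\mathbb R^n$ is a convex body, $n\ge2$, and $c\ne0$. Let $f^*$ be the optimal value and let $\mathcal X(t)\doteq\{x\in\mathcal X:c^\top x\le t\}$. We are given a level $f_0>f^*$ and a number $H\ge f_0-f^*$. A ball containing $\mathcal X$ provides both.

Pure adaptive search [19] repeatedly cuts at a single uniform point of the current level set. It reaches error $\epsilon H$ in $O(n\ln(1/\epsilon))$ steps. The randomized cutting plane (RCP) method of Dabbene, Shcherbakov, and Polyak [8] cuts at the best of $N$ points. By their main result, the best cost $f_k$ after $k$ steps satisfies

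$$\mathbb E[f_k-f^*]\le H\exp\Big(-k\,\frac{\ln(N+1)}{n}\Big). \tag{1.2}$$

On a cone, the exponent has the correct order. We know of no better published rate for methods based on uniform samples of level sets.

Here we add to each step $N$ samples from a higher level set and $Q\le N$ simultaneous membership tests. For $N\ge C\ln n$ and $\ln(2Q)\le n$, the resulting method satisfies both (1.2) and

$$\mathbb E[f_k-f^*]\le 4H\exp\Big(-\frac kC\sqrt{\frac{\ln(2Q)}{n}}\Big). \tag{1.3}$$

Throughout, $C$ denotes universal constants. For $Q=N$, the rate in (1.3) is the square root of the rate in (1.2), up to a constant. A membership test is weaker than the boundary oracle already used in [8, section 6] to implement RCP. We also prove a matching lower bound.

The closest earlier methods differ from ours as follows.

(i) Polyak and Shcherbakov [20] accelerate a related scheme by a "projection" step based on successive estimated centers of gravity. As reported in [8], no convergence analysis was given. The idea of following the drift of the center comes from their work. We apply the drift to many random starting points at once, which produces the factor $\sqrt{\ln(2Q)}$.

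(ii) The cutting plane method of Bertsimas and Vempala [2] makes order $n$ cuts per digit of accuracy. Simulated annealing [12, 1] uses order $\sqrt n$ phases, up to logarithms, but samples Boltzmann distributions. Our method samples only uniform distributions, and already for $N=Q=n$ it takes $o(\sqrt n)$ steps per digit.

(iii) As in [8, sections 3–5], we count steps and treat sampling as an oracle. We make no claim about the total number of membership queries needed without that oracle, which is $n^2$ up to logarithms [16, 22].

Section 2 recalls known results. Section 3 proves the geometric theorem behind the acceleration. The algorithm is stated in section 4 and analyzed in section 5, and section 6 contains the lower bound.

## 2. The RCP estimate and other known results.

For a convex body $\mathcal K$, let $\mathsf{cg}(\mathcal K)$ be its center of gravity and $h_{\mathcal K}(v)=\max_{x\in\mathcal K}v^\top x$ its support function. Its gauge is

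$$\|v\|_{\mathcal K}\doteq\min\{s\ge0:v\in s(\mathcal K-\mathsf{cg}(\mathcal K))\}.$$

The covariance of $\mathcal K$ is that of a uniform point in it. A body or random vector is *isotropic* if it has mean zero and identity covariance. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$.

PROPOSITION 2.1 ([8, Theorem 3.1]). *For $N$ independent uniform points $x^{(i)}$ in a convex body $\mathcal K\subset\mathbb R^n$,*

$$\mathbb E\min_i c^\top x^{(i)}-\min_{\mathcal K}c^\top x\le (N+1)^{-1/n}\Big(\max_{\mathcal K}c^\top x-\min_{\mathcal K}c^\top x\Big).$$

Besides the Brunn–Minkowski and Prékopa–Leindler inequalities, we use three classical facts.

**(F1)** A log-concave real random variable with standard deviation $s$ has density at most $1/s$. It lies on each side of its mean with probability at least $1/e$ [17, Lemmas 5.4 and 5.5].

**(F2)** An isotropic convex body contains the unit ball [13].

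**(F3)** Let a density on a convex body be proportional to $e^{-W}$, where $W$ is smooth and $\nabla^2W\succ0$. Then $\operatorname{Var}\phi\le\mathbb E[\nabla\phi^\top(\nabla^2W)^{-1}\nabla\phi]$ for smooth $\phi$ [4].

Let $\psi=\psi_n\ge1$ be the least number such that

$$\operatorname{Var}\phi(X)\le\psi^2\,\mathbb E\big[\nabla\phi(X)^\top\Sigma\,\nabla\phi(X)\big] \tag{2.1}$$

for every log-concave $X$ in $\mathbb R^n$ with covariance $\Sigma$ and every locally Lipschitz $\phi$.

PROPOSITION 2.2 (dimension-free Poincaré inequality). $\psi_n\le C$.

This was conjectured in [13]. We quote it from [5, sections 1 and 2], which refers to the 2026 work of Bizeul, Klartag, and Lehec and gives a further source.

PROPOSITION 2.3 (Brazitikos [5, Corollary 1.3]). *Let $Y_1,\dots,Y_N$ be independent isotropic log-concave vectors, let $G$ be standard Gaussian, and put $\Gamma_N=C\sqrt{1+\ln(en)/N}$. For every convex body $\mathcal P$,*

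$$\Gamma_N^{-1}\,\mathbb Eh_{\mathcal P}(G)\le\mathbb Eh_{\mathcal P}\Big(N^{-1/2}\sum_iY_i\Big)\le\Gamma_N\,\mathbb Eh_{\mathcal P}(G).$$

This refines comparisons of Eldan and Lehec [11] and of Bizeul and Klartag [3].

Let $N_*=N_*(n)$ be the least integer such that, for all $N\ge N_*$ and all convex bodies $\mathcal K\subset\mathbb R^n$, the average $\bar x$ of $N$ independent uniform points satisfies, for both signs,

$$\mathbb E\|\pm(\bar x-\mathsf{cg}(\mathcal K))\|_{\mathcal K}\le 1/200. \tag{2.2}$$

To bound $N_*$, take $\mathcal K$ isotropic and let $\mathcal P$ be its polar body. The lower estimate in Proposition 2.3, with one summand, gives $\mathbb E\|G\|_{\mathcal K}\le\Gamma_1$. The upper estimate then bounds the left side of (2.2) by $\Gamma_1\Gamma_N/\sqrt N$. Hence

$$N_*(n)\le C\ln n. \tag{2.3}$$

*Remark 1 (use of recent preprints).* Sections 3–5 are written in terms of $\psi$ and $N_*$. Propositions 2.2 and 2.3 serve only to bound these two numbers. Older results give $\psi_n^2\le C\ln n$ [14] and, by (F2), $N_*\le40000\,n$. With those alone, (1.3) holds for $N\ge40000\,n$ with its exponent divided by $\ln n$.

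## 3. Statistical properties of translates of a convex body.

Extrapolating centers of gravity causes an error that is unknown to the algorithm and can be large in the gauge of the body. The next theorem shows that a random point cancels such an error with a probability that does not decay with the dimension.

THEOREM 3.1. *Let $X$ be uniform in a convex body $\mathcal K\subset\mathbb R^n$ with $\mathsf{cg}(\mathcal K)=0$. Suppose that $w\in\mathcal K$ and $D\ge0$ satisfy*

$$u^\top w\le D+\ln\mathbb E e^{u^\top X}\qquad\text{for all }u\in\mathbb R^n. \tag{3.1}$$

*Then, for $0\le\gamma\le10^{-7}\psi^{-2}$,*

$$\mathbb P\{X\in\gamma w+\tfrac32\mathcal K\}\ge e^{-(D+1)/100}.$$

For symmetric $\mathcal K$ the probability is one. For a simplex, however, $\|-w\|_{\mathcal K}$ can be of order $\min\{D,n\}$, so the shifted body can miss the center of $\mathcal K$ by a wide margin.

The proof uses exponential tilts and two lemmas. Consider the density proportional to $e^{\theta^\top x}$ on a convex body, and let $\Sigma$ be its covariance. If $\theta$ moves along a smooth curve, then

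$$\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|_F\le2\psi\,|\Sigma^{1/2}\dot\theta|. \tag{3.2}$$

To see this, call the matrix on the left $B$ and put $Y=\Sigma^{-1/2}(X-\mathbb EX)$, with $X$ drawn from the tilted density. Then $B=\mathbb E[(\dot\theta^\top\Sigma^{1/2}Y)YY^\top]$. By the Cauchy–Schwarz inequality and (2.1),

$$\|B\|_F^2=\operatorname{Cov}(\dot\theta^\top X,\,Y^\top BY)\le|\Sigma^{1/2}\dot\theta|\cdot2\psi\|B\|_F.$$

Estimate (3.2) is known [9]. It underlies the strong self-concordance [15] of the entropic barrier [6].

LEMMA 3.2. *Let $\mathcal U$ be an isotropic convex body and let $t>0$. Let $V$ be a bounded random vector with $\mathbb EV=0$ such that $\operatorname{Var}\phi(V)\le t^{-1}\mathbb E|\nabla\phi(V)|^2$ for all smooth $\phi$. Then*

$$\mathbb Eh_{\mathcal U}(V)\ge\frac{\sqrt t}{4\psi}\,\mathbb E|V|^2 .$$

*Proof.* Let $\Lambda(\theta)=\ln\int_{\mathcal U}e^{\theta^\top x}\mathrm dx$. The map $\theta\mapsto\theta+\nabla\Lambda(\theta)$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism of $\mathbb R^n$. Define $\theta(v)$ by $\theta+\nabla\Lambda(\theta)=2v$, and put $\Phi(v)=\nabla\Lambda(\theta(v))\in\mathcal U$. With $\Sigma=\nabla^2\Lambda(\theta(v))$, the Jacobians are

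$$\theta'(v)=2(I+\Sigma)^{-1},\qquad\Phi'(v)=2I-2(I+\Sigma)^{-1},\qquad \Phi'(0)=I.$$

The matrix $\Sigma^{1/2}(I+\Sigma)^{-1}$ has operator norm at most $1/2$. Along the path $s\mapsto sv$, estimate (3.2) therefore gives

$$\Big\|\frac{\mathrm d}{\mathrm ds}\Phi'(sv)\Big\|_F=2\|(I+\Sigma)^{-1}\dot\Sigma(I+\Sigma)^{-1}\|_F\le\psi|\Sigma^{1/2}\dot\theta|\le\psi|v|.$$

Thus $\|\Phi'(v)-I\|_F\le\psi|v|$. For $\alpha>0$, the hypothesis on $V$ yields

$$\sum_i\operatorname{Var}\big(\Phi_i(\alpha V)-\alpha V_i\big)\le t^{-1}\psi^2\alpha^4\,\mathbb E|V|^2 .$$

Since $\mathbb EV=0$, the Cauchy–Schwarz inequality now gives

$$\mathbb Eh_{\mathcal U}(V)\ge\mathbb E[V^\top\Phi(\alpha V)]\ge\big(\alpha-\psi\alpha^2t^{-1/2}\big)\mathbb E|V|^2 .$$

Take $\alpha=\sqrt t/(2\psi)$. $\square$

The second lemma converts Euclidean proximity to a body into containment in a dilate of it.

LEMMA 3.3. *Let $\mathcal L$ and $\mathcal U$ be convex bodies, where $\mathcal U$ has identity covariance, and put $R=1+4\psi$. Then*

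$$\max_y\operatorname{vol}\big(\mathcal L\cap(y+R\,\mathcal U)\big)\ge\max_y\int_{\mathcal L}e^{-\operatorname{dist}(x-y,\,\mathcal U)^2/2}\,\mathrm dx .$$

*Proof.* Neither side changes when $\mathcal U$ is translated, so assume that $\mathcal U$ is isotropic. For $t,\rho\ge1$, define $Z(t,\rho,y)=\int_{\mathcal L}e^{-tW(x)}\mathrm dx$, where

$$W(x)=\tfrac12\operatorname{dist}(x-y,\rho\,\mathcal U)^2=\max_v\big\{v^\top(x-y)-\rho h_{\mathcal U}(v)-\tfrac12|v|^2\big\}.$$

The maximizer is unique and equals $\nabla W(x)$, and $W$ is continuously differentiable in $(x,y,\rho)$. Let $V=\nabla W(x)$, where $x$ has density $e^{-tW}/Z$ on $\mathcal L$. Then

$$\partial_t\ln Z=-\tfrac12\mathbb E|V|^2,\qquad\partial_\rho\ln Z=t\,\mathbb Eh_{\mathcal U}(V),\qquad\nabla_y\ln Z=t\,\mathbb EV. \tag{3.3}$$

We first check that $V$ satisfies the variance hypothesis of Lemma 3.2. The function $W$ is convex with a 1-Lipschitz gradient. Mollify it at scale $\eta$ and add $\eta|x|^2/2$. The resulting function $W_\eta$ satisfies $\eta I\preceq\nabla^2W_\eta\preceq(1+\eta)I$. For the density proportional to $e^{-tW_\eta}$ on $\mathcal L$, (F3) gives

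$$\operatorname{Var}\phi(\nabla W_\eta)\le\frac1t\,\mathbb E\big[\nabla\phi^\top\nabla^2W_\eta\nabla\phi\big]\le\frac{1+\eta}t\,\mathbb E|\nabla\phi|^2,$$

where $\nabla\phi$ is evaluated at $\nabla W_\eta$. As $\eta\to0$, both $W_\eta$ and $\nabla W_\eta$ converge uniformly on $\mathcal L$, and the hypothesis follows.

Now set $\rho(t)=1+4\psi(1-t^{-1/2})$ and $M(t)=\max_y\ln Z(t,\rho(t),y)$. The maximum of $Z$ is at least $\max_y\operatorname{vol}(\mathcal L\cap(y+\mathcal U))>0$, while $Z\to0$ as $|y|\to\infty$, uniformly in $t\ge1$. So the maximizers lie in a fixed compact set, and $M$ is continuous.

At a maximizer $y_t$, (3.3) gives $\mathbb EV=0$. Holding $y=y_t$ fixed and applying Lemma 3.2, we get

$$\frac{\mathrm d}{\mathrm dt}\ln Z(t,\rho(t),y)=-\tfrac12\mathbb E|V|^2+2\psi t^{-1/2}\,\mathbb Eh_{\mathcal U}(V)\ge0 .$$

The lower right Dini derivative of $M$ is thus nonnegative everywhere, so $M$ is nondecreasing.

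Let $t\to\infty$ along a sequence for which $y_t\to y$. The integrand of $Z$ is at most one, and it tends to zero outside $y+R\,\mathcal U$. Hence $\operatorname{vol}(\mathcal L\cap(y+R\,\mathcal U))\ge e^{M(1)}$, as claimed. $\square$

*Proof of Theorem 3.1.* Let $R=1+4\psi$ and $C_1=21000\,\psi^2$. By the Brunn–Minkowski inequality, $\mathbb P\{X\in y+\rho\mathcal K\}$ is log-concave in $(y,\rho)$. In particular,

$$\mathcal Y\doteq\big\{y:\mathbb P\{X\in y+R\mathcal K\}\ge e^{-C_1(D+1)}\big\}$$

is compact and convex.

It suffices to prove that $w/2\in\mathcal Y$. Indeed, interpolation between $(0,1)$ and $(w/2,R)$ with weight $2\gamma$ then gives

$$\mathbb P\{X\in\gamma w+(1+8\gamma\psi)\mathcal K\}\ge e^{-2\gamma C_1(D+1)},$$

which implies the theorem. By separation, it is enough to find, for each $u\ne0$, a point $y\in\mathcal Y$ with $u^\top y\ge u^\top w/2$.

Normalize $u$ so that $\operatorname{Var}(u^\top X)=1$, and write $q=u^\top w$. The set $\mathcal Y$ contains $-\mathcal K$, which by (F2) has a point with $u^\top y\ge1$. We may therefore assume that $q>2$. Define the convex bodies

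$$\mathcal U=\mathcal K\cap\{u^\top x\le0\},\qquad\mathcal L=\mathcal K\cap\{u^\top x\ge q/2\}.$$

We will find $y$ such that

$$\operatorname{vol}\big(\mathcal L\cap(y+R\,\mathcal U)\big)\ge e^{-C_1(D+1)}\operatorname{vol}(\mathcal K). \tag{3.4}$$

Such a $y$ belongs to $\mathcal Y$. Since the intersection is nonempty, it also satisfies $u^\top y\ge q/2$, as required.

*First step: tilting.* Choose linear coordinates in which $\mathcal U$ has identity covariance. Let $\lambda(s)=\ln\mathbb Ee^{su^\top X}\ge0$. Let $\mathbb P_s$ have density $e^{su^\top x-\lambda(s)}$ with respect to the law of $X$, and let $\Sigma_s$ be its covariance.

We have $\lambda'(0)=0$ and $\lambda'(s)\to h_{\mathcal K}(u)\ge q$ as $s\to\infty$. Hence $\lambda'(s_0)=q/2$ for some $s_0>0$. Convexity gives $\lambda(s_0)\le s_0q/2$, so (3.1) implies

$$s_0\int_0^{s_0}\lambda''(s)\,\mathrm ds=\frac{s_0q}2\le s_0q-\lambda(s_0)\le D. \tag{3.5}$$

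By (F1), $\mathbb P_0(\mathcal U)\ge1/e$. For a unit vector $v$, the density of $v^\top X$ conditioned on $X\in\mathcal U$ is then at most $e(v^\top\Sigma_0v)^{-1/2}$. A density bounded by $b$ has variance at least $1/(12b^2)$. Consequently $\Sigma_0\preceq12e^2I\preceq89I$.

*Second step: one metric for all tilts.* Define

$$S_s=I+s_0\int_0^s\dot\Sigma_r\Sigma_r^{-1}\dot\Sigma_r\,\mathrm dr,\qquad S=S_{s_0}.$$

For $v\ne0$, the Cauchy–Schwarz inequality gives

$$\frac{\mathrm d}{\mathrm ds}(v^\top\Sigma_sv)^{1/2}\le\tfrac12\big(v^\top\dot\Sigma_s\Sigma_s^{-1}\dot\Sigma_sv\big)^{1/2}.$$

For $s\le s_0$, integration yields

$$(v^\top\Sigma_sv)^{1/2}\le\sqrt{89}\,|v|+\tfrac12\big(v^\top(S_s-I)v\big)^{1/2}.$$

Therefore $\Sigma_s\preceq100S_s\preceq100S$. Together with (3.2), this gives

$$\frac{\mathrm d}{\mathrm ds}\ln\det S_s=s_0\operatorname{tr}\big(S_s^{-1}\dot\Sigma_s\Sigma_s^{-1}\dot\Sigma_s\big)\le400\,\psi^2s_0\lambda''(s).$$

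By (3.5),

$$\ln\det S\le400\,\psi^2D. \tag{3.6}$$

*Third step: the distance to $\mathcal U$.* Let $\phi(x)=\min_{z\in\mathcal U}|S^{-1/2}(x-z)|$. Then $\nabla\phi^\top S\nabla\phi\le1$ almost everywhere, so (2.1) gives $\operatorname{Var}_s\phi\le100\psi^2$ for $s\le s_0$. Since $\phi$ vanishes on $\mathcal U$, we have $(\mathbb E_0\phi)^2/e\le100\psi^2$. Moreover,

$$\frac{\mathrm d}{\mathrm ds}\mathbb E_s\phi=\operatorname{Cov}_s(\phi,u^\top x)\le10\psi\sqrt{\lambda''(s)}.$$

Using (3.5), we obtain $\mathbb E_{s_0}\phi\le17\psi+10\psi\sqrt D\le20\psi\sqrt{D+1}$.

On $\{u^\top x\le0\}$ we have $\mathrm d\mathbb P_{s_0}/\mathrm d\mathbb P_0\le1$. Hence

$$\mathbb E_{s_0}(u^\top x)_+\le q/2+\mathbb E_0|u^\top x|\le q.$$

By (F1) and Markov's inequality, the set

$$\big\{x\in\mathcal K:\ q/2\le u^\top x\le10q,\ \ \phi(x)\le200\psi\sqrt{D+1}\big\}\subseteq\mathcal L$$

has $\mathbb P_{s_0}$-probability at least $1/e-1/5>1/6$. On this set, $\mathrm d\mathbb P_0/\mathrm d\mathbb P_{s_0}\ge e^{-20D}$ by (3.5). Thus

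$$\frac1{\operatorname{vol}(\mathcal K)}\int_{\mathcal L}e^{-\phi^2/2}\,\mathrm dx\ge\tfrac16\exp\big(-20D-20000\,\psi^2(D+1)\big). \tag{3.7}$$

*Fourth step: a random translation.* Let $G$ be a centered Gaussian vector with covariance $S-I$. If $z\in\mathcal U$ attains the minimum defining $\phi(x)$, then

$$\mathbb E\,e^{-\operatorname{dist}(x-G,\,\mathcal U)^2/2}\ge\mathbb E\,e^{-|x-z-G|^2/2}=(\det S)^{-1/2}e^{-\phi(x)^2/2}.$$

Integrate over $\mathcal L$ and use (3.6) and (3.7). It follows that some $y$ satisfies

$$\int_{\mathcal L}e^{-\operatorname{dist}(x-y,\,\mathcal U)^2/2}\,\mathrm dx\ge e^{-C_1(D+1)}\operatorname{vol}(\mathcal K).$$

Lemma 3.3 now gives (3.4). $\square$

## 4. An accelerated RCP algorithm.

*Assumption 1 (oracles).* We can draw independent uniform points from $\mathcal X(t)$ whenever $t$ is at least the current level. We can also test whether a given point belongs to $\mathcal X$.

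The method maintains a level $f_k$ and a scale $d_k$. Its parameters are $N$, $Q\le N$, and a step factor $\mu>0$.

ALGORITHM 1 (accelerated RCP).

**Input:** $\mathcal X$, $f_0$, $H$. **Output:** $z_k$.

1. Set $k\Leftarrow0$ and $d_0\Leftarrow H$.
2. Draw $N$ uniform points $x^{(1)},\dots,x^{(N)}$ in $\mathcal X(f_k)$, and let $m$ be their average.
3. Draw $N$ uniform points in $\mathcal X(f_k+d_k)$, and let $a$ be their average.
4. Test the points $p^{(i)}=\frac12(x^{(i)}+m)+\mu(m-a)$, $i=1,\dots,Q$, for membership in $\mathcal X$.
5. Let $z_{k+1}$ be the best point among the samples and the feasible test points. Set $f_{k+1}\Leftarrow c^\top z_{k+1}$.
6. If $f_{k+1}\le f_k-\mu d_k$ (*success*), set $d_{k+1}\Leftarrow2d_k$. Otherwise (*failure*), set $d_{k+1}\Leftarrow d_k/2$.
7. Set $k\Leftarrow k+1$ and return to line 2.

All samples of a step can be drawn simultaneously, and all tests can then be made simultaneously. Given the past, every candidate point has a density, so $f_k>f^*$ almost surely.

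## 5. Probabilistic analysis of accelerated RCP.

In this section $D\doteq\ln(2Q)$ and $v(t)\doteq\ln\operatorname{vol}(\mathcal X(t))$. For $0<d<t-f^*$, define the volume deficit

$$\delta(t,d)\doteq v(t)-\tfrac12\big(v(t-d)+v(t+d)\big).$$

### 5.1. Single step analysis.

With $Q$ tests, a step tolerates a deficit of order $\ln(2Q)$. The use of the Brunn–Minkowski deficit to compare high-dimensional bodies is in the spirit of [10].

LEMMA 5.1. *Let $N\ge N_*$ and $0<\mu\le10^{-8}\psi^{-2}$. If $d_k<f_k-f^*$ and $\delta(f_k,d_k)\le D$, then step $k$ succeeds with conditional probability at least $9/10$.*

*Proof.* Write $t=f_k$ and $d=d_k$. Put $\mathcal A=\mathcal X(t+d)$, $\mathcal K=\mathcal X(t)$, and $\mathcal B=\mathcal X(t-d)$, and move the origin to $\mathsf{cg}(\mathcal K)$. Let $g_A$ and $g_B$ be the centers of gravity of $\mathcal A$ and $\mathcal B$, and let $w=(g_A+g_B)/2$.

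Convexity gives $\frac12(\mathcal A+\mathcal B)\subseteq\mathcal K$. Hence

$$w\in\mathcal K,\qquad\mathcal A-g_A\subseteq2(\mathcal K-w). \tag{5.1}$$

By the Prékopa–Leindler and Jensen inequalities,

$$\int_{\mathcal K}e^{u^\top x}\mathrm dx\ge\Big(\int_{\mathcal A}e^{u^\top x}\mathrm dx\int_{\mathcal B}e^{u^\top x}\mathrm dx\Big)^{1/2}\ge e^{u^\top w-D}\operatorname{vol}(\mathcal K).$$

So (3.1) holds. Consider the three events

$$m\in\tfrac18\mathcal K,\qquad g_A-a\in\mathcal A-g_A,\qquad x^{(i)}\in8\mu w+\tfrac32\mathcal K\ \text{ for some }i\le Q .$$

By (2.2) and Markov's inequality, the first two fail with total probability at most $9/200$. By Theorem 3.1, the third fails with probability at most $(1-\pi)^Q$, where $\pi=(2eQ)^{-1/100}$. This is at most $0.04$: if $Q\le10$ then $1-\pi\le\ln(20e)/100$, and otherwise $Q\pi\ge9$. All three events therefore occur with probability at least $9/10$.

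When they do, (5.1) and the identity $-g_A=g_B-2w$ give

$$\begin{aligned}p^{(i)}&=\tfrac12x^{(i)}+(\tfrac12+\mu)m+\mu(g_A-a)+\mu g_B-2\mu w\\ &\in\mu g_B+\tfrac12(x^{(i)}-8\mu w)+(\tfrac18+2\mu)\mathcal K\\ &\subseteq\mu g_B+(\tfrac78+2\mu)\mathcal K\ \subseteq\ \mu\mathcal B+(1-\mu)\mathcal K.\end{aligned}$$

The last set is contained in $\mathcal X(t-\mu d)$, so the step succeeds. $\square$

### 5.2. Expected convergence rate.

It remains to show that few steps meet a large deficit. The square root arises from the concavity of $v$, as it does for adaptive cooling schedules [21]. Counting doublings against halvings is standard for probabilistic step size rules [7].

THEOREM 5.2 (convergence of accelerated RCP). *Let Assumption 1 hold. Suppose that $N\ge N_*$, $1\le Q\le N$, $\ln(2Q)\le n$, and $0<\mu\le10^{-8}\psi^{-2}$. Then Algorithm 1 satisfies (1.2), and for every $k\ge0$,*

$$\big(\mathbb E[(f_k-f^*)^2]\big)^{1/2}\le4H\exp\Big(-\frac{\mu k}{100}\sqrt{\frac{\ln(2Q)}n}\Big). \tag{5.2}$$

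*By Proposition 2.2 and (2.3), $\mu$ can be a universal constant, and $N\ge C\ln n$ suffices.*

*Proof.* Apply Proposition 2.1 conditionally to the samples in line 2 and iterate. This gives (1.2).

For (5.2), normalize so that $f^*=0$ and $H=1$. Put $\sigma=\frac12\sqrt{D/n}\le\frac12$ and $L=\log_2(1/f_k)\ge0$.

By the Brunn–Minkowski inequality, $\operatorname{vol}(\mathcal X(t))^{1/n}$ is concave on $[0,\infty)$. It is also nondecreasing and vanishes at $0$. Hence the right derivative $v'$ is nonincreasing, and

$$0\le v'(t)\le n/t,\qquad2\delta(t,d)\le d\,[v'(t-d)-v'(t+d)]. \tag{5.3}$$

Every scale $d_j$ is a power of two. A success requires $\mu d_j\le1$, so $d_j\le2/\mu$ for all $j$. If $F$ of the first $k$ steps fail, then $d_k=2^{k-2F}$. Therefore

$$k\le2F+\log_2(2/\mu). \tag{5.4}$$

Between two failures at the same scale $d$, there must be a success at scale $d/2$. So *the levels of the failures at scale $d$ are at least $\mu d/2$ apart.*

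Call a failure at level $t$ and scale $d$

- *wide* if $d>\sigma t$;
- *curved* if $d\le\sigma t$ and $\delta(t,d)>D$;
- *unlucky* otherwise.

The wide failures at scale $d$ have levels in $(0,\min\{1,d/\sigma\}]$. Their number is at most

$$1+\frac2\mu\min\Big\{\frac1d,\frac1\sigma\Big\}\le\frac4\mu\min\Big\{\frac1d,\frac1\sigma\Big\}.$$

Only scales $d>\sigma f_k$ contribute. At most $L+1$ of these are at most $\sigma$, and the reciprocals of the others sum to at most $2/\sigma$. There are thus at most $4(L+3)/(\mu\sigma)$ wide failures.

Next consider the curved failures at scale $d$ with levels $t\in(T/2,T]$. Their intervals $(t-d,t+d]$ lie in $(T/4,\infty)$ and cover each point at most $1+4/\mu\le5/\mu$ times. By (5.3), $v'$ drops by more than $2D/d$ on each interval, and by at most $4n/T$ on all of $(T/4,\infty)$. The number of these failures is therefore at most $10nd/(\mu DT)$. Summing over the powers of two $d\le\sigma T$ gives at most

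$$\frac{20n\sigma}{\mu D}=\frac5{\mu\sigma}.$$

At most $L+1$ dyadic ranges $(T/2,T]$ occur, so there are at most $5(L+1)/(\mu\sigma)$ curved failures.

Let $U$ be the number of unlucky failures. Substituting both counts in (5.4), we get $k\le2U+18(L+2)/(\mu\sigma)$. Equivalently,

$$f_k\le4e^{-\beta(k-2U)},\qquad\beta\doteq\mu\sigma(\ln2)/18 .$$

By Lemma 5.1, each step is an unlucky failure with conditional probability at most $1/10$. Since $4\beta\le1$,

$$\mathbb Ee^{4\beta U}\le\big(1+\tfrac1{10}(e^{4\beta}-1)\big)^k\le e^{0.8\beta k}.$$

Hence $\mathbb Ef_k^2\le16e^{-1.2\beta k}$. Finally, $0.6\beta\ge(\mu/100)\sqrt{D/n}$, which proves (5.2). $\square$

## 6. Optimality of the rate.

An *$(N,Q)$-method* is a possibly randomized procedure that knows $c$, $f_0$, and $H$, and whose step $k$ has two stages.

1. It chooses $N$ levels, each at least $f_k$, and receives an independent uniform point from each corresponding level set.
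2. It then chooses $Q$ queries simultaneously, each a point or a line, and receives their intersections with $\mathcal X$.

The value $f_{k+1}$ is the least cost of any feasible point received so far. Line queries include the boundary oracle of [8]. Some restriction on the levels is needed, since one sample from $\mathcal X(f^*+\epsilon H)$ would solve the problem. RCP belongs to this class, and Algorithm 1 is a $(2N,Q)$-method.

The lower bound hides a sequence of random constraints that can only be discovered in order. This principle goes back to Nemirovski [18].

THEOREM 6.1 (lower bound). *Let $N,Q\ge1$ and $b=\lceil\log_2(2Q)\rceil\le n/16$. For every $(N,Q)$-method and every $k$, there is an instance of (1.1) with a unique solution and $f_0-f^*=H$ such that*

$$\mathbb E[f_k-f^*]\ge H\exp\Big(-k\Big[17\sqrt{\frac bn}+\frac{3(1+\ln N)}n\Big]\Big).$$

*Proof. The instance.* Let $c=(1,\dots,1)^\top$ and $q=1-2\sqrt{b/n}\ge1/2$. For $j\ge0$, put

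$$\tau_j=q^{2j},\qquad\kappa_j=\frac{1-q}{(1+q)q^j},\qquad\ell(t)=\frac{1+qt}{1+q}.$$

Let $I_0,I_1,\dots$ be independent uniform $b$-element subsets of $\{1,\dots,n\}$. For $0\le j\le\infty$, define the convex functions

$$g_i^j(t)=\frac{t-\ell(t)}n+\frac1b\sum_{l<j}\kappa_l(\tau_l-t)_+\mathbf 1\{i\in I_l\}.$$

The series for $j=\infty$ converges uniformly on $[0,1]$. Set

$$\mathcal X=\{x:\ 0\le c^\top x\le1,\ \ x_i\ge g_i^\infty(c^\top x)\text{ for all }i\}.$$

The section of $\mathcal X$ at cost $t$ is $g^\infty(t)+r(t)\Delta$, where $\Delta$ is the standard simplex and

$$r(t)=\ell(t)-\sum_{l\ge0}\kappa_l(\tau_l-t)_+=\frac{t+q^{2j+1}}{(1+q)q^j}\qquad\text{for }\tau_{j+1}\le t\le\tau_j .$$

The function $r$ does not depend on the random sets. It satisfies $r(\tau_j)=q^j$ and $r(0)=0$. So $\mathcal X$ is a convex body with a unique minimizer and $f^*=0$. We take $f_0=H=1$.

*Samples.* We have $tr'(t)/r(t)\ge q/(1+q)\ge1/3$ almost everywhere. Hence $r(st)\le s^{1/3}r(t)$ for $s,t\in[0,1]$. Integrating $r^{n-1}$ gives

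$$\operatorname{vol}(\mathcal X(st))\le s^{n/3}\operatorname{vol}(\mathcal X(t)).$$

Let $T_1,\dots,T_N$ be the costs of samples drawn at levels at least $\tau\in(0,1]$. Then $\mathbb P\{T_i\le s\tau\}\le s^{n/3}$, and so

$$\mathbb E\max_i\big(\ln(\tau/T_i)\big)_+\le\int_0^\infty\min\{1,Ne^{-ny/3}\}\,\mathrm dy=\frac{3(1+\ln N)}n. \tag{6.1}$$

*Queries.* Let

$$\mathcal P_j=\{x:0\le c^\top x\le\tau_j,\ \ x_i\ge g_i^j(c^\top x)\text{ for all }i\}.$$

This polytope is determined by $I_0,\dots,I_{j-1}$. It contains both $\mathcal P_{j+1}$ and $\mathcal X(\tau_j)$. On $\mathcal P_j$, the slacks $x_i-g_i^j(c^\top x)$ are affine and nonnegative. Their sum increases with the cost and is at most $r(\tau_j)=q^j$.

Call a slack *large* if it is at least $4q^j/n$. At any point of $\mathcal P_j$, at most $n/4$ slacks are large. A fixed query meets $\mathcal P_j$ in at most a segment, and a slack that is large somewhere on the segment is large at an endpoint. So at most $n/2$ indices have a large slack somewhere on it.

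At a point of $\mathcal P_{j+1}$, every index in $I_j$ has slack at least

$$\kappa_j(\tau_j-\tau_{j+1})/b=q^j(1-q)^2/b=4q^j/n.$$

Consequently, for any $Q$ queries fixed before $I_j$ is drawn,

$$\mathbb P\{\text{some query meets }\mathcal P_{j+1}\}\le Q\,2^{-b}\le1/2. \tag{6.2}$$

*The run.* We draw the sets only when they are needed, which does not change the law of the run. A counter $J$, initially $0$, records that $I_0,\dots,I_{J-1}$ have been drawn. These sets determine the part of $\mathcal X$ with cost at least $\tau_J$. We keep the current level at least $\tau_J$.

In the sampling stage, first generate the costs $T_i$, whose laws do not depend on the sets. Increase $J$, if necessary, until $\tau_J\le\min_iT_i$, and then generate the points. By (6.1), the expected increase of $\ln(1/\tau_J)$ is at most $3(1+\ln N)/n+\omega$, where

$$\omega\doteq2\ln(1/q)\le8(\ln2)\sqrt{b/n}.$$

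In the query stage, draw $I_J$ and increase $J$ by one, repeating until no query meets $\mathcal P_J$. The answers are then determined by the sets already drawn, and they contain no point of cost below $\tau_J$. By (6.2), the expected number of repetitions is at most two. This stage therefore adds at most $2\omega$ in expectation.

Since $3\omega\le17\sqrt{b/n}$, after $k$ steps we have

$$\mathbb E\ln(1/f_k)\le k\big[17\sqrt{b/n}+3(1+\ln N)/n\big].$$

Jensen's inequality gives the stated bound on average over the random sets, and hence for at least one choice of them. $\square$

COROLLARY 6.2 (optimal number of steps). *Let $2N_*\le N\le2^{n/16-2}$, $1\le Q\le N$, and $0<\epsilon\le1/2$. The least number of steps in which an $(N,Q)$-method can guarantee $\mathbb E[f_k-f^*]\le\epsilon H$ on all instances is*

$$\Theta\Big(\min\Big\{\sqrt{\frac n{\ln(2Q)}},\ \frac n{\ln N}\Big\}\ln\frac1\epsilon\Big),$$

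*with universal constants. For $Q=N$, this is $\Theta\big(\sqrt{n/\ln N}\,\ln(1/\epsilon)\big)$.*

*Proof.* For the upper bound, run Algorithm 1 with $\lfloor N/2\rfloor$ samples at each of its two levels and $\min\{Q,\lfloor N/2\rfloor\}$ tests. Then apply Theorem 5.2 and Proposition 2.2. The lower bound is Theorem 6.1. $\square$

*Remark 2 (scope).* In this range, line searches are no more powerful than membership tests, up to a constant factor. The cases $N<2N_*$ and $Q>N$ are not settled here. The constants in the upper bound have not been optimized and are too large to predict practical performance. Successive level sets may also differ greatly in volume, so a hit-and-run implementation would need its own analysis.

## REFERENCES

[1] J. Abernethy and E. Hazan, *Faster convex optimization: Simulated annealing with an efficient universal barrier*, in Proceedings of ICML, 2016.

[2] D. Bertsimas and S. Vempala, *Solving convex programs by random walks*, J. ACM, 51 (2004), pp. 540–556.

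[3] P. Bizeul and B. Klartag, *Distances between non-symmetric convex bodies: Optimal bounds up to polylog*, preprint, arXiv:2510.20511.

[4] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal., 22 (1976), pp. 366–389.

[5] S. Brazitikos, *A quantitative reverse Hargé inequality and applications in convex geometry*, preprint, arXiv:2612.43060, 2026.

[6] S. Bubeck and R. Eldan, *The entropic barrier: A simple and optimal universal self-concordant barrier*, in Proceedings of COLT, 2015.

[7] C. Cartis and K. Scheinberg, *Global convergence rate analysis of unconstrained optimization methods based on probabilistic models*, Math. Program., 169 (2018), pp. 337–375.

[8] F. Dabbene, P. S. Shcherbakov, and B. T. Polyak, *A randomized cutting plane method with probabilistic geometric convergence*, SIAM J. Optim., 20 (2010), pp. 3185–3207.

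[9] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal., 23 (2013), pp. 532–569.

[10] R. Eldan and B. Klartag, *Dimensionality and the stability of the Brunn–Minkowski inequality*, arXiv:1110.6584.

[11] R. Eldan and J. Lehec, *Bounding the norm of a log-concave vector via thin-shell estimates*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014, pp. 107–122.

[12] A. T. Kalai and S. Vempala, *Simulated annealing for convex optimization*, Math. Oper. Res., 31 (2006), pp. 253–266.

[13] R. Kannan, L. Lovász, and M. Simonovits, *Isoperimetric problems for convex bodies and a localization lemma*, Discrete Comput. Geom., 13 (1995), pp. 541–559.

[14] B. Klartag, *Logarithmic bounds for isoperimetry and slices of convex sets*, Ars Inven. Anal., 2023.

[15] A. Laddha, Y. T. Lee, and S. Vempala, *Strong self-concordance and sampling*, in Proceedings of STOC, 2020.

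[16] Y. T. Lee, A. Sidford, and S. Vempala, *Efficient convex optimization with membership oracles*, in Proceedings of COLT, 2018.

[17] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007), pp. 307–358.

[18] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

[19] N. R. Patel, R. L. Smith, and Z. B. Zabinsky, *Pure adaptive search in Monte Carlo optimization*, Math. Program., 43 (1989), pp. 317–328.

[20] B. T. Polyak and P. S. Shcherbakov, *A randomized method for solving semidefinite programs*, in Proceedings of the 9th IFAC Workshop ALCOSP, 2007.

[21] D. Štefankovič, S. Vempala, and E. Vigoda, *Adaptive simulated annealing: A near-optimal connection between sampling and counting*, J. ACM, 56 (2009), article 18.

[22] S. Vempala, *A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model*, preprint, arXiv:2609.30215, 2026.
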